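# Many Gaussians, Well Hidden: Lower bounds on the number of replications in univariate bootstrap diagnostics for non-Gaussian SVARs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A normality test on the bootstrap replications of an impact coefficient has been proposed as a way to locate the unidentified shocks of a non-Gaussian SVAR. We show that this diagnostic loses its power when the identification failure is extensive. The shocks are independent, $k$ of them Gaussian and the rest symmetric Normal-inverse Gaussian (NIG). The likelihood uses symmetric NIG densities, columns are ordered by fitted kurtosis, and signs are aligned with the point estimate. The sample size diverges first, and then $k$. When the likelihood fits one non-Gaussian shock too many, the bootstrap distribution of an unidentified coefficient of that shock approaches the normal, with excess kurtosis $-6/k$ to first order. With $M$ replications and $M/k^2\to\lambda$, no location- and scale-invariant test of level $\alpha$ on that coefficient has limiting power above $\Phi(\sqrt{3\lambda/2}-z_{1-\alpha})$. A one-sided kurtosis test attains this bound. With any number of surplus fitted shocks, the power of every such test on the leading surplus column tends to its size if $M=o(k^{1/3})$.

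## 1. Introduction

How many bootstrap replications does it take to see that a structural shock is not identified? In a structural vector autoregression (SVAR) with independent shocks, the impact matrix is identified up to signs and column order when at most one shock is Gaussian (Comon, 1994; Lanne et al., 2017). With $k\ge2$ Gaussian shocks, only the columns of the non-Gaussian shocks remain identified (Maxand, 2020). A practitioner then needs to know which estimated columns can be trusted.

Junare (2026) proposes to decide this by testing $M$ bootstrap replications of each impact coefficient for normality. The proposal builds on Angelini et al. (2022, 2024) and on Cavaliere et al. (2025), whose Theorem 3.2 gives consistency of bootstrap diagnostics when the limiting bootstrap distribution is not Gaussian. In this literature, size control restricts $M$ from above relative to the sample size $T$, while the consistency results ask only that $M\to\infty$. The claim that the diagnostic localizes an identification failure is supported in Junare (2026) by simulations with $k=2$. The joint limit law of the replications under the failure is not derived there.

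One might expect further Gaussian shocks to make the failure easier to detect. We find the opposite. An unidentified column moves over a sphere in $\mathbb R^k$ from one replication to the next, and a coordinate of a point on a high-dimensional sphere is nearly normal.

We obtain three results. All concern independent Gaussian and symmetric Normal-inverse Gaussian (NIG) shocks, the non-Gaussian maximum likelihood (NGML) estimator with symmetric NIG densities, and the residual-based moving block bootstrap. Columns are ordered by fitted kurtosis, and signs are aligned with the point estimate.

*First*, we derive the limit law of the replications for fixed $k$ and $M$, outside an event of probability at most $(M+1)2^{-k}$ for an unidentified column. It confirms that the diagnostic has correct asymptotic size on the identified columns.

*Second*, suppose that the likelihood fits one more non-Gaussian shock than the data contain, as in the unidentified Monte Carlo design of Junare (2026). Letting $k\to\infty$ after $T\to\infty$, we obtain the exact power envelope of location- and scale-invariant tests on an unidentified coefficient of the surplus shock. The threshold is $M\asymp k^2$. Below it, no choice of normality test has limiting power above its size.

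*Third*, under the same order of limits, we prove a weaker bound for any number of surplus shocks, including the specification in which every shock is fitted as NIG. The diagnostic has no power on the leading surplus column when $M=o(k^{1/3})$.

That most one-dimensional projections of a well-spread distribution are nearly normal goes back to Sudakov (1978) and Diaconis and Freedman (1984). Bobkov et al. (2020) obtain the rate $(\log k)/k$ in Kolmogorov distance under a correlation condition. The difficulty here is that the bootstrap distribution is not uniform on the sphere. Every replication inherits the spurious kurtosis of the original sample, which is as large as the resampling noise.

Sample kurtosis as a function of direction converges to a Gaussian field (Baringhaus and Henze, 1991), which is also the Hamiltonian of the spherical 4-spin glass. Maximizers of correlated copies of this field are asymptotically orthogonal, a property called disorder chaos (Chatterjee, 2008; Chen and Sen, 2017). The power envelope requires more: the bootstrap density must be determined up to an error $o(1/k)$ in Hellinger distance. We obtain this from the ground-state estimates of Subag and Zeitouni (2017), a two-point calculation modeled on Subag (2017), and an expansion in spherical harmonics.

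Section 2 presents the model and the limit law of the replications. Section 3 gives the power bounds and Section 4 concludes. Appendix A collects notation and the published results that we use, and Appendix B contains the proofs.

## 2. Partial identification in non-Gaussian SVARs

Consider the $n$-variable model

$$y_t=\Pi_1y_{t-1}+\dots+\Pi_py_{t-p}+u_t,\qquad u_t=B_0\varepsilon_t,\qquad n=r+k. \tag{2.1}$$

Let $f_\tau$ be the symmetric NIG density with mean zero, unit variance and excess kurtosis $3\tau$, and let $f_0$ be the standard normal density. Fix $\bar\tau\in(0,\infty)$.

**Assumption 2.1.** *The VAR is stable and stationary, and $B_0$ is nonsingular.*

**Assumption 2.2.** *The $\varepsilon_t$ are i.i.d. with independent components. The first $r\ge0$ components have densities $f_{\tau_{01}},\dots,f_{\tau_{0r}}$, where $\bar\tau>\tau_{01}>\dots>\tau_{0r}>0$. The other $k\ge2$ are standard normal.*

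Write $B_G$ for the last $k$ columns of $B_0$ and $\gamma_i'$ for the $i$-th row of $B_G$. Rotating the Gaussian shocks leaves the law of the data unchanged. The impact of a Gaussian shock on variable $i$ can therefore take any value in $[-|\gamma_i|,|\gamma_i|]$, and it is unidentified exactly when $\gamma_i\neq0$.

### 2.1. NGML estimation

The practitioner fits NIG densities to $r+s$ shocks, where $1\le s\le k$, and Gaussian densities to the rest. Given the least squares residuals $\hat u_t$, the estimator $\hat B_T$ is obtained from any measurable global maximizer of

$$-\log|\det B|+T^{-1}\sum_{t=1}^T\sum_{j=1}^n\log f_{\tau_j}\big((B^{-1}\hat u_t)_j\big) \tag{2.2}$$

over nonsingular $B$ and $\bar\tau\ge\tau_1\ge\dots\ge\tau_{r+s}\ge0$, with $\tau_j=0$ for $j>r+s$. The ordering of the $\tau_j$ only labels the columns. We call column $r+1$ the *leading surplus column*.

The case $s=k$ fits every shock as NIG. The case $s=1$ arises when a partially identified model (Maxand, 2020; Risk et al., 2019) is fitted with one non-Gaussian shock too many. The "No ICA" design of Junare (2026) has $(r,k,s)=(1,2,1)$.

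### 2.2. Bootstrap inference

Let $\hat B^*_{T,1},\dots,\hat B^*_{T,M}$ be replications from the moving block bootstrap of Appendix A.1. The block length satisfies $\ell\to\infty$ and $\ell^3/T\to0$. The sign of column $j$ in each replication is chosen so that $(\hat B_T^{-1}\hat B^*_{T,b})_{jj}\ge0$.

A *univariate diagnostic* is an almost everywhere continuous test $\mathcal D:\mathbb R^M\to[0,1]$ that is unchanged when one map $x\mapsto ax+c$, $a\ne0$, is applied to all its arguments. Its size $\alpha(\mathcal D)$ is its rejection probability on i.i.d. normal data. Examples are the Jarque–Bera (JB), univariate Doornik–Hansen (DH) and Shapiro–Wilk tests. The rule of Junare (2026) that combines $p$-values from disjoint sequences is another example when applied to one coefficient, with $M$ the total number of replications used. Write

$$R_{ij,T}(\mathcal D)=\mathbb E\,\mathcal D\big((\hat B^*_{T,1})_{ij},\dots,(\hat B^*_{T,M})_{ij}\big).$$

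To describe the limit, let $\mathcal V$ be the space of symmetric 4-tensors on $\mathbb R^k$ with the Frobenius inner product. For a unit vector $v$, put $Y(v)=\langle Y,v^{\otimes4}\rangle$. Define the cone

$$\mathcal C_s=\Big\{\sum_{j=1}^sa_jv_j^{\otimes4}:\ a_1\ge\dots\ge a_s\ge0,\ v_1,\dots,v_s\text{ orthonormal}\Big\}.$$

If $\max_vY(v)>0$, let $q(Y)$ be the direction $v_1$ of the point of $\mathcal C_s$ nearest to $Y$. Otherwise let $q(Y)$ maximize $Y(v)$. By Lemma B.1, this defines $q(Y)$ up to sign for almost every $Y$. When $s=1$, $q(Y)$ is the maximizer of $Y(v)$ in both cases.

Let $Z_0,\dots,Z_M$ be independent standard Gaussian elements of $\mathcal V$, and let $e$ be an independent uniform unit vector. Put

$$q_0=q(Z_0),\qquad q_b=q(Z_0+Z_b),\qquad X_b=\sqrt k\,\langle e,q_b\rangle,\qquad b=1,\dots,M, \tag{2.3}$$

where $q_0$ has a fair random sign and $\langle q_0,q_b\rangle\ge0$. The tensor $Z_0$ represents the sample and $Z_b$ the resampling noise.

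**Proposition 2.1.** *Let Assumptions 2.1–2.2 hold. Fix the model, $s$, $M$ and a univariate diagnostic $\mathcal D$.*

**(i)** *For $j\le r$ and every $i$, $R_{ij,T}(\mathcal D)\to\alpha(\mathcal D)$ as $T\to\infty$.*

**(ii)** *If $\gamma_i\ne0$, then*

$$\limsup_{T\to\infty}\big|R_{i,r+1,T}(\mathcal D)-\mathbb E\,\mathcal D(X_1,\dots,X_M)\big|\le(M+1)2^{-k}.$$

*Proof.* See Appendix B.1.

The term $(M+1)2^{-k}$ allows for the event that the sample or a replication has no leptokurtic direction in the Gaussian subspace. In that event the likelihood need not determine the surplus column.

## 3. Power of the Bootstrap Diagnostic

Conditionally on $(Z_0,q_0,e)$, the $X_b$ are i.i.d. Let $G_k$ denote their conditional distribution.

**Proposition 3.1.** *Let $s=1$. As $k\to\infty$, $G_k$ converges weakly to $\mathcal N(0,1)$ in probability. Its first four cumulants satisfy*

$$\kappa_1=O_p(k^{-1/2}),\qquad\kappa_2=1+O_p(k^{-3/4}),\qquad\kappa_3=O_p(k^{-5/4}),\qquad\kappa_4=-\frac6{k+2}+O_p(k^{-3/2}).$$

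*Proof.* See Appendix B.2.

The value $-6/(k+2)$ is the excess kurtosis of a coordinate of a uniform unit vector. To this order, neither the original sample nor the sign alignment affects the skewness or the kurtosis of the replications.

For each $k$, now take any model satisfying Assumptions 2.1–2.2, any row $i$ with $\gamma_i\ne0$, and a univariate diagnostic $\mathcal D_k$ that uses $M=M_k$ replications. Abbreviate $R_{k,T}=R_{i,r+1,T}(\mathcal D_k)$. We say that the *limiting power* is $a$ if $\lim_k\limsup_T|R_{k,T}-a|=0$.

**Proposition 3.2.** *Let $s=1$, $M/k^2\to\lambda\in[0,\infty)$ and $\alpha(\mathcal D_k)\to\alpha\in(0,1)$. Put $z_{1-\alpha}=\Phi^{-1}(1-\alpha)$.*

**(i)** *Every such sequence of diagnostics satisfies*

$$\limsup_{k\to\infty}\ \limsup_{T\to\infty}R_{k,T}\le\Phi\big(\sqrt{3\lambda/2}-z_{1-\alpha}\big). \tag{3.1}$$

*If $\lambda=0$, the limiting power is $\alpha$.*

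**(ii)** *Let $M\to\infty$. The bound (3.1) is attained by the test that rejects when the sample excess kurtosis of the replications is below $-z_{1-\alpha}\sqrt{24/M}$.*

**(iii)** *Let $M\to\infty$. The JB test has limiting power $\mathbb P\{\chi^2_2(3\lambda/2)>c_{1-\alpha}\}$, where $3\lambda/2$ is the noncentrality and $c_{1-\alpha}$ is the central $\chi^2_2$ quantile. The same holds for any diagnostic whose statistic differs from JB by $o_p(1)$ under normality.*

*Proof.* See Appendix B.3.

At the 5% level, limiting power of 80% requires $M\approx4.1k^2$ with the best test and $M\approx6.4k^2$ with JB. A better normality test can thus save a constant factor, but it cannot change the order $k^2$.

**Proposition 3.3.** *Let $s=s_k\in\{1,\dots,k\}$ be arbitrary. If $M=o(k^{1/3})$ and $\alpha(\mathcal D_k)\to\alpha$, the limiting power is $\alpha$.*

*Proof.* See Appendix B.4.

**Remark 3.1** (The rate condition). Choose $M_k\to\infty$ below the relevant threshold. Then choose $T_k\ge kM_k$ large enough that the bound in Proposition 2.1(ii) holds up to $1/k$. Along this sequence $M\to\infty$ and $M/T\to0$, as Junare (2026) requires, but the rejection probability on an unidentified coefficient tends to $\alpha$. Consistency against each fixed alternative therefore cannot be made uniform in the number of Gaussian shocks.

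**Remark 3.2** (What the practitioner sees). For $s=1$ and large $k$, the limiting replications of the coefficient resemble $\mathcal N(0,|\gamma_i|^2/k)$. Their central 90% interval has half-width close to $1.645|\gamma_i|/\sqrt k$, a vanishing fraction of the identified set. The coefficient appears to be small, precisely estimated and well behaved.

**Remark 3.3** (Sign conventions). The proofs of Propositions 3.1–3.3 allow any sign rule that is the same for all replications and independent of $e$. Suppose that signs are fixed by a positive diagonal, and that the directions of $\gamma_i$ and $\gamma_{r+1}$, $i\ne r+1$, are drawn independently and uniformly. The same conclusions then hold for the rejection probability averaged over these loadings. The diagonal coefficient itself is folded by this convention and is not covered.

**Remark 3.4** (The role of invariance). The bounds arise because the diagnostic uses only the shape of one marginal distribution. By (B.4), $(\hat B_T^{-1}\hat B^*_{T,1})_{jj}=1+O_p(T^{-1/2})$ for $j\le r$. For $j=r+1$ its limit is $\langle q_0,q_1\rangle<1$, outside an event of probability at most $2^{1-k}$. Rejecting when it differs from one by more than $T^{-1/4}$ has asymptotic size zero and power at least $1-2^{1-k}$, with a single replication. This is the idea behind the stability checks of Meinecke et al. (2002) and Himberg et al. (2004).

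## 4. Conclusion

In the symmetric NIG model, the univariate bootstrap diagnostic has correct asymptotic size on identified columns. Its power on an unidentified column depends on the dimension of the Gaussian subspace. With one surplus fitted shock, order $k^2$ replications are necessary and sufficient for nontrivial limiting power, and (3.1) is the exact envelope. Normality of a small number of replications is therefore weak evidence that a column of a large system is identified.

Several questions remain open. For $s>1$ we prove only the lower bound $k^{1/3}$, and only for the leading surplus column. Our limits take $T\to\infty$ first, and we do not quantify how large $T$ must be relative to $k$. The bounds do not cover asymmetric fitted densities, multivariate normality tests, or rules that pool coefficients.

## Appendix A. Preliminaries

We write $\varphi$ for the standard normal density, $He_j$ for the monic Hermite polynomials, and $\operatorname{avg}$ for the average over $t=1,\dots,T$. The uniform probability on the unit sphere of $\mathbb R^k$ is $\sigma$.

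In Appendices B.2–B.4, $t$ denotes an inner product $\langle v,v'\rangle$ of unit vectors. The expectation $\mathbb E_\sigma$ refers to independent uniform $v,v'$, for which $t$ has density at most $\sqrt k(1-t^2)^{(k-3)/2}$. In those appendices $k$ is sufficiently large, the constants $c,C>0$ do not depend on $k$, and $O_p$ refers to $k\to\infty$.

### A.1. Residual-based moving block bootstrap algorithm

1. Draw $\lceil T/\ell\rceil$ blocks of $\ell$ consecutive indices, with independent starting points uniform on $\{1,\dots,T-\ell+1\}$. Join them and keep the first $T$ indices $I_1,\dots,I_T$.
2. Put $u_t^*=\hat u_{I_t}-\bar u_t$, where $\bar u_t$ is the mean of $\hat u_{I_t}$ given the data.
3. Generate $y_t^*$ from the fitted VAR, with innovations $u_t^*$ and zero initial values.
4. Refit the VAR, and maximize (2.2) with the new residuals $\hat u_t^{**}$.

### A.2. Published results used in the proofs

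**(F1)** For a stable VAR whose i.i.d. innovations have all moments and nonsingular covariance, with $\ell\to\infty$ and $\ell^3/T\to0$, this bootstrap consistently estimates the law of the least squares coefficients. In particular, $\hat\Pi^*-\hat\Pi=O_p(T^{-1/2})$ (Brüggemann et al., 2016, Theorem 4.1).

**(F2)** Let $Y$ be standard Gaussian in $\mathcal V$. There are constants $m_k$, with $m_k/k\to E_0$, such that $\sqrt k\max_vY(v)-m_k$ converges in distribution. The expected number of critical points $v$ with $\sqrt kY(v)-m_k\in[0,1]$ is bounded in $k$ (Subag and Zeitouni, 2017, Corollary 2 and Proposition 3). Here $E_0>\sqrt3$ solves

$$\tfrac12+\tfrac12\log3-\tfrac12E_0^2+\Omega(2E_0/\sqrt3)=0,$$

where $\Omega(x)\le x^2/4-1/2$ is the logarithmic potential of the semicircle law (their equations (2.4)–(2.5)). Hence $3<E_0^2\le3\log3<3.3$.

**(F3)** If $X$ is a convex function of a standard Gaussian vector, then $x\mapsto\Phi^{-1}(\mathbb P(X\le x))$ is concave (Ehrhard, 1983).

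**(F4)** If $Y_1,Y_2$ are standard Gaussian vectors with correlation $1/2$, then $\mathbb P(Y_1\in A,Y_2\in A)\le\mathbb P(Y_1\in A)^{4/3}$. A polynomial $\psi$ of degree $j$ satisfies $\mathbb E\psi(Y_1)^4\le9^j(\mathbb E\psi(Y_1)^2)^2$. Both statements follow from hypercontractivity (Nelson, 1973).

**(F5)** Let $\mathcal H_j$ be the spherical harmonics of degree $j$, whose dimension is $d_j\asymp k^j$ for fixed $j$. Let $P_j$ be the orthogonal polynomials for $\mathbb E_\sigma$, normalized by $P_j(1)=1$. Then $|P_j|\le1$ and $\mathbb E_\sigma P_j^2=1/d_j$. The three-term recurrence gives $|P_j(t)|\le C_j(|t|^j+k^{-j/2})$. The projection of a finite measure $\nu$ on $\mathcal H_j$ satisfies

$$\nu_j(e)=d_j\int P_j(\langle e,v\rangle)\,\nu(dv),\qquad\|\nu_j\|^2_{L^2(\sigma)}=d_j\iint P_j(t)\,d\nu\,d\nu$$

(Atkinson and Han, 2012, Chapter 2).

**(F6)** If densities $p_M$ satisfy $\sqrt M(\sqrt{p_M}-\sqrt\varphi)\to\frac12h\sqrt\varphi$ in $L^2(dx)$, then for i.i.d. standard normal $X_b$,

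$$\sum_{b=1}^M\log\frac{p_M}{\varphi}(X_b)=M^{-1/2}\sum_{b=1}^Mh(X_b)-\frac12\int h^2\varphi+o_p(1)$$

(van der Vaart and Wellner, 1996, Lemma 3.10.11).

## Appendix B. Proofs

### B.1. Proof of Proposition 2.1

**Lemma B.1** (Orthogonal decompositions). *A tensor $\sum_ja_jv_j^{\otimes4}$ with positive $a_j$ and orthonormal $v_j$ determines the pairs $(a_j,\pm v_j)$. For almost every $Y$, the nearest point of $\mathcal C_s$ is unique, its positive weights are distinct, and the maximizer of $Y(v)$ is unique up to sign.*

*Proof.* Given two decompositions, choose a symmetric matrix $A$ such that the numbers $a_jv_j'Av_j$ are nonzero and distinct within each. Contracting the tensor with $A$ gives two spectral decompositions of one matrix. The directions therefore agree up to sign, and evaluating the tensor at them gives the weights.

The distance to the closed set $\mathcal C_s$ and the function $\max_vY(v)$ are Lipschitz in $Y$, hence differentiable almost everywhere. At such points the nearest point and the maximizing tensor $v^{\otimes4}$ are unique.

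For fixed $m$, the map from positive weights and orthonormal $v_1,\dots,v_m$ to the tensor is an immersion, because the variations of different summands are orthogonal. If the nearest point has $m$ positive weights, then $Y$ minus that point is normal to the immersion. The tensors $Y$ for which two weights coincide thus lie in a smooth image of the normal bundle over a hypersurface. That bundle has dimension $\dim\mathcal V-1$, so its image is null. ∎

**Lemma B.2** (Joint limit of residual averages). *Put $x_t^0=B_0^{-1}\hat u_t$, and let $x_t^b=B_0^{-1}\hat u_t^{**}$ in replication $b$. Let $f$ range over finitely many even smooth functions, all of whose derivatives have polynomial growth. Under the joint law of the data and the indices,*

$$\sqrt T\big(\operatorname{avg}f(x_t^b)-\mathbb Ef(\varepsilon_t)\big)\xrightarrow{d}\mathbb G_0(f)+\mathbf 1\{b\ge1\}\,\mathbb G_b(f),$$

*jointly in $f$ and $b=0,\dots,M$. The $\mathbb G_b$ are independent centered Gaussian vectors with the covariance of the $f(\varepsilon_t)$.*

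*Proof.* Let $\mathbf Y_t$ be the companion state and put $g(u)=f(B_0^{-1}u)$. We have $\hat u_t^{**}=u_{I_t}-D_t$, where

$$D_t=(\hat\Pi-\Pi)\mathbf Y_{I_t-1}+\bar u_t+(\hat\Pi^*-\hat\Pi)\mathbf Y^*_{t-1}.$$

Uniformly in $t$, $\bar u_t$ equals the residual mean up to $O_p(\ell/T)=o_p(T^{-1/2})$, and the residual mean is $O_p(T^{-1/2})$. With probability tending to one, the powers of the fitted companion matrix obey a fixed geometric bound. Minkowski's inequality and (F1) give $\operatorname{avg}|D_t|^m=O_p(T^{-m/2})$ for every $m\ge1$. Therefore

$$\operatorname{avg}g(\hat u_t^{**})=\operatorname{avg}g(u_{I_t})-\operatorname{avg}\nabla g(u_{I_t})'D_t+O_p(T^{-1}).$$

Expand the states in their geometrically decaying moving averages. The middle term is then $o_p(T^{-1/2})$ provided that, for each fixed $h\ge1$, the averages of

$$\nabla g(u_{I_t}),\qquad\nabla g(u_{I_t})u_{I_t-h}',\qquad\nabla g(u_{I_t})u_{I_{t-h}}'\mathbf 1\{t>h\}$$

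tend to zero. Since $\nabla g$ is odd and $u_t$ is symmetric, $\mathbb E\nabla g(u_t)=0$. Given the indices, a product of the terms at $t$ and $t'$ has mean zero unless $I_t$ equals one of the other indices in the product. For $|t-t'|>\ell+h$, this has probability $O(1/T)$. Each average thus has second moment $O(\ell/T)$. The same argument applies to $b=0$, with $I_t=t$ and only the first term of $D_t$.

It remains to treat $T^{-1/2}\sum_iN_i^b\{g(u_i)-\mathbb Eg(u_i)\}$, where $N_i^b$ counts the occurrences of index $i$ and $N_i^0=1$. For $b\ge1$, $N_i^b$ is a sum of $\lceil T/\ell\rceil$ independent Bernoulli variables with probabilities $O(\ell/T)$. These probabilities add to $T/(T-\ell+1)$ when $\ell\le i\le T-\ell+1$. Hence the moments of $N_i^b$ are bounded, and

$$T^{-1}\sum_iN_i^aN_i^b\to1+\mathbf 1\{a=b\ge1\}$$

in expectation. Redrawing one block changes the sum by $O(\ell)$ in $L^2$. The Efron–Stein inequality then bounds the variance of the left side by $O(\ell/T)$. Lyapunov's central limit theorem, applied conditionally on the indices, completes the proof. ∎

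#### B.1.1. Consistency up to rotation

The NIG parameters of $f_\tau$ are $\alpha=\delta=\tau^{-1/2}$. With $R=\sqrt{1+\tau x^2}$, the integral representation of the Bessel function $K_1$ gives

$$\log f_\tau(x)=-\tfrac12\log2\pi-\frac{x^2}{1+R}-\tfrac32\log R+\log\int_0^\infty\frac{e^{-z}z^{1/2}}{\Gamma(3/2)}\Big(1+\frac{z\tau}{2R}\Big)^{1/2}dz. \tag{B.1}$$

This function is smooth on $\mathbb R\times[0,\bar\tau]$, and its derivatives are polynomially bounded in $x$, uniformly in $\tau$. It is at most $C-c|x|$. Its $\tau$-derivative at zero is $He_4(x)/8$.

Fix $b\in\{0,\dots,M\}$ and put $W=B^{-1}B_0$, with rows $w_j'$. Up to a constant, the criterion is

$$\mathcal L_T=\log|\det W|+\operatorname{avg}\sum_j\log f_{\tau_j}(w_j'x_t^b).$$

The second and fourth sample moments converge. By Hölder's inequality, $\inf_{|w|=1}\operatorname{avg}|w'x^b_t|$ is therefore bounded away from zero with probability tending to one. On that event $\mathcal L_T\le C+\log|\det W|-c\|W\|$. Since $\mathcal L_T$ converges at the true value, the maximizers lie in a fixed compact set of nonsingular matrices with probability tending to one. On this set $\mathcal L_T$ converges uniformly, by Lemma B.2 and the derivative bounds.

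The limit is maximal exactly where the fitted density equals the true one. Equality of covariances makes $W$ orthogonal. Equality of fourth cumulants gives $\sum_j\tau_jw_j^{\otimes4}=\sum_{j\le r}\tau_{0j}\imath_j^{\otimes4}$, where $\imath_j$ is the $j$-th unit vector. By Lemma B.1, up to signs of rows, $W=\operatorname{diag}(I_r,Q)$ with $Q$ orthogonal, and $\tau=(\tau_{01},\dots,\tau_{0r},0,\dots,0)$.

#### B.1.2. Quadratic expansion

Near this set, a polar decomposition gives $W=\operatorname{diag}(I_r,Q)(I_n+E)$, where the lower right $k\times k$ block of $E$ is symmetric. Let $v_j'$ be the rows of $Q$. Let $\eta$ collect the free entries of $E$ and the differences $\tau_j-\tau_{0j}$ for $j\le r$. Put $a_j=\tau_{r+j}$.

At $a=0$ the criterion does not depend on $Q$. Let $\xi$ be the Gaussian part of $\varepsilon$, and let $\psi_i$ be the derivative of the true log density of shock $i$. At $(\eta,a)=0$ the scores are:

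- $\mathbf 1\{i=j\}+\psi_i(\varepsilon_i)\varepsilon_j$ for $E_{ij}$, symmetrized within the Gaussian block;
- $\partial_\tau\log f_{\tau_{0i}}(\varepsilon_i)$ for $\tau_i$, $i\le r$;
- $He_4(v_j'\xi)/8$ for $a_j$.

The $a$-scores are independent, with variance $3/8$. They are uncorrelated with the $\eta$-scores, which have degree at most two in $\xi$.

The covariance $\mathcal I$ of the $\eta$-scores is nonsingular. Scores attached to different index sets $\{i,j\}$ are uncorrelated, by symmetry and independence. For $i\le r$ and $j\ne i$, the scores of $E_{ij}$ and $E_{ji}$ are linearly independent because $\psi_i$ is not linear. The scores of $E_{ii}$ and $\tau_i$ have covariances $(-2,-4\mathbb E\varepsilon_i^4)$ and $(0,3)$ with $(\varepsilon_i^2,\varepsilon_i^4)$, so they too are linearly independent.

Let $\xi_t^b$ be the last $k$ components of $x_t^b$. Define $Z_T^b\in\mathcal V$ by

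$$Z_T^b(v)=(24T)^{-1/2}\sum_tHe_4(v'\xi_t^b),\qquad|v|=1.$$

Since $\mathbb E\,He_4(v'\xi)He_4(w'\xi)=24\langle v,w\rangle^4$, Lemma B.2 gives

$$(Z_T^0,Z_T^1,\dots,Z_T^M)\xrightarrow d(Z_0,Z_0+Z_1,\dots,Z_0+Z_M). \tag{B.2}$$

Let $\zeta_T^b$ be $\sqrt T$ times the average $\eta$-score. Put $h=\sqrt T\eta$ and $S=\sqrt{3T/8}\sum_ja_jv_j^{\otimes4}\in\mathcal C_s$. The bounds following (B.1) justify the information identity, with one-sided derivatives in $a$. They also give convergence of the Hessian in $(\eta,a)$, uniformly in $Q$. On any shrinking neighborhood of $(\eta,a)=0$, uniformly in $Q$,

$$T\{\mathcal L_T(\eta,a,Q)-\mathcal L_T(0)\}=h'\zeta_T^b-\tfrac12h'\mathcal Ih+\langle Z_T^b,S\rangle-\tfrac12\|S\|^2+o_p(|h|^2+\|S\|^2). \tag{B.3}$$

Comparison with the value at zero shows that the maximizer has $\hat h,\hat S=O_p(1)$. Comparison with the maximizer of the quadratic part then gives

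$$\hat h=\mathcal I^{-1}\zeta_T^b+o_p(1),\qquad\|Z_T^b-\hat S\|^2\le\min_{S\in\mathcal C_s}\|Z_T^b-S\|^2+o_p(1).$$

Up to column signs, the estimate from sample $b$ is

$$B_0(I_n+\hat E_b)^{-1}\operatorname{diag}(I_r,\hat Q_b'),\qquad\hat E_b=O_p(T^{-1/2}). \tag{B.4}$$

#### B.1.3. Limits of the rejection probabilities

For $j\le r$, the error in coefficient $(i,j)$ is $-\imath_i'B_0\hat E_b\imath_j+O_p(T^{-1})$. Its leading term is a nonzero linear function of $\hat\eta$. After scaling by $\sqrt T$, and up to a common sign, the aligned errors converge jointly to $N_0+N_b$, where the $N_b$ are i.i.d. nondegenerate normal variables. The diagnostic ignores $N_0$, which proves (i).

For (ii), take any subsequence along which the $Z_T^b$, the scaled weights and the $\hat Q_b$ converge jointly in distribution, and use an almost sure representation. The limit of each $\hat S$ is a nearest point of $\mathcal C_s$ to the corresponding tensor in (B.2).

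The values of a centered isotropic Gaussian tensor at the $k$ coordinate vectors are independent and symmetric. Thus all $M+1$ tensors have a positive maximum, except with probability at most $(M+1)2^{-k}$. When they do, their nearest points are nonzero. By Lemma B.1 and (B.4), the aligned coefficients then converge to $(\langle\gamma_i,q_b\rangle)_{b=1}^M$, up to a common sign.

The joint law in (B.2) is absolutely continuous with respect to that of independent standard Gaussian tensors. Under the latter, the directions are independent and uniform. Hence $0<|\langle q_0,q_b\rangle|<1$ almost surely, and the limit is almost surely a continuity point of $\mathcal D$. Finally, the law of $(q_0,\dots,q_M)$ is invariant under a common rotation. We may therefore replace $\gamma_i/|\gamma_i|$ by $e$, which proves (ii). ∎

### B.2. Proof of Proposition 3.1

Here $s=1$, so $q(Y)$ maximizes $Y(v)$. Put $Y=(Z_0+Z_1)/\sqrt2$, which is standard Gaussian. Let $\mu$ be the conditional law of $q(Y)$ given $Z_0$, with a fair random sign. We compare $\mu$ with a measure whose second moments can be computed.

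#### B.2.1. A reference measure

Let $J_vY=(Y(v),\frac12\nabla Y(v))$, where the gradient is taken on the sphere. These are the coordinates of $Y$ along the orthonormal tensors $v^{\otimes4}$ and $2\operatorname{sym}(v^{\otimes3}\otimes w)$, with $w$ in an orthonormal basis of $v^\perp$.

By (F2), we can fix a small $\delta>0$ with $3<(E_0-2\delta)^2$ and $(E_0+2\delta)^2<3.3$. For $|x|\le\delta k$ put $u(x)=(m_k+x)/\sqrt k$, so that $|u(x)/\sqrt k-E_0|\le2\delta$. Let $\omega$ be the probability density on $[-\delta k,\delta k]$ proportional to $(1+x^2)^{-1}$.

Let $L_{v,x}(z)$ be the conditional density of $J_vY$ at $(u(x),0)$ given $Z_0=z$, divided by its marginal density there. Define the random measure

$$\nu(dv)=\Big(\int L_{v,x}(Z_0)\,\omega(x)\,dx\Big)\sigma(dv).$$

It is symmetric under $v\mapsto-v$.

**Lemma B.3** (Comparison with the reference measure). *There is a function $\bar w=\bar w(v,Z_0)\ge0$ such that $\bar w\nu\le\mu$ almost surely, and*

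$$\mathbb E\int\bar w^2d\nu\le C,\qquad\mathbb E\Big(1-\int\bar w\,d\nu\Big)\le Ce^{-ck}.$$

*Proof.* **Step 1: determinants.** Given $J_vY=(u,0)$, the Hessian on the sphere is

$$12\,Y(v,v,\cdot,\cdot)|_{v^\perp}-4uI=\sqrt{12k}\,(H-\theta I),\qquad\theta=2u/\sqrt{3k}.$$

Here $H$ belongs to the Gaussian orthogonal ensemble of order $k-1$, with off-diagonal variance $1/k$. For $u=u(x)$, the number $\theta$ stays in a fixed compact subset of $[2+2\epsilon_0,\infty)$, for some $\epsilon_0>0$.

Let $\lambda_i$ be the eigenvalues of $H$. Put $\Xi(\theta)=\sum_i\log\max(|\theta-\lambda_i|,\epsilon_0)$ and $\bar\Xi=\mathbb E\Xi$. By the Hoffman–Wielandt inequality, $\Xi$ is a Lipschitz function of the standardized entries, with constant at most $\sqrt2/\epsilon_0$. Gaussian concentration makes $\Xi-\bar\Xi$ sub-Gaussian, uniformly in $k$ and $\theta$.

We have $|\det(H-\theta I)|\le e^\Xi$, with equality when $\lambda_{\max}\le2+\epsilon_0$. The latter event has probability tending to one. Hence

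$$ce^{\bar\Xi(\theta)}\le\mathbb E|\det(H-\theta I)|\le\big(\mathbb E|\det(H-\theta I)|^3\big)^{1/3}\le Ce^{\bar\Xi(\theta)}. \tag{B.5}$$

By the semicircle law, $\bar\Xi'(\theta)/k\to(\theta-\sqrt{\theta^2-4})/2\in(0,1)$ uniformly. Thus $0\le\bar\Xi'\le k$.

**Step 2: the density of critical values.** Let $\rho(x)$ be the expected density of critical points with $\sqrt kY(v)-m_k=x$. By the Kac–Rice formula, $\rho(x)$ is a constant depending on $k$ times $e^{-u(x)^2/2}\,\mathbb E|\det(H-\theta I)|$. By (B.5), $\log\rho$ is within a bounded distance of a function of $x$ whose derivative is

$$-\frac{u(x)}{\sqrt k}+\frac{2\,\bar\Xi'(\theta)}{\sqrt3\,k}\in\big[-2,-\tfrac12\big].$$

Since $\int_0^1\rho\le C$ by (F2), on $[-\delta k,\delta k]$ we obtain

$$\rho(x)\le Ce^{-x/2}\quad(x\ge0),\qquad\rho(x)\le Ce^{2|x|}\quad(x\le0). \tag{B.6}$$

**Step 3: the maximum.** Put $X^\star=\sqrt k\max_vY(v)-m_k$. By (F2), there is a fixed $x_0>0$ such that $\Phi^{-1}(\mathbb P(X^\star\le x))$ is at most $-1$ at $-x_0$ and at least $1$ at $x_0$. This function is concave by (F3), so

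$$\mathbb P(X^\star\le x)\le\Phi(x/x_0),\qquad x\le-x_0. \tag{B.7}$$

Moreover, $\max_vY(v)$ is 1-Lipschitz in $Y$. Gaussian concentration gives $\mathbb P(|X^\star|>\delta k)\le Ce^{-ck}$.

**Step 4: change of measure.** Define a probability $\mathbb Q$ as follows. Draw $v\sim\sigma$ and $x\sim\omega$ independently. Draw $Y$ from the standard Gaussian law conditioned on $J_vY=(u(x),0)$. Then draw $Z_0$ from its usual conditional law given $Y$.

Let $\Delta$ be the absolute determinant of the Hessian at $v$, divided by its conditional mean given $(v,x)$. Let $\chi$ indicate that $v$ is a global maximizer of $Y$. Put

$$w=\frac{\rho(x)\,\Delta\,\chi}{2\,\omega(x)}.$$

Apply the weighted Kac–Rice formula. In this finite-dimensional setting it is the area formula for the projection of $\{(v,Y):\nabla Y(v)=0\}$ onto $\mathcal V$, so it allows any nonnegative measurable weight. There are almost surely two global maximizers. For measurable $F\ge0$, and $q(Y)$ with a fair sign, we get

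$$\mathbb E\big[F(q(Y),Z_0);\,|X^\star|\le\delta k\big]=\mathbb E_{\mathbb Q}\big[wF(v,Z_0)\big]. \tag{B.8}$$

By the same formula, $X^\star$ has density $p(x)=\frac12\rho(x)\,\mathbb E_{\mathbb Q}[\Delta\chi\mid x]$ on $[-\delta k,\delta k]$.

The Cauchy–Schwarz inequality and (B.5) give $\mathbb E_{\mathbb Q}[\Delta^2\chi\mid x]\le C\,\mathbb E_{\mathbb Q}[\Delta\chi\mid x]^{1/2}$. Consequently,

$$\mathbb E_{\mathbb Q}w^2\le C\int_{-\delta k}^{\delta k}(1+x^2)\rho(x)^{3/2}p(x)^{1/2}dx\le C.$$

For the last inequality on $x\ge0$, use $p\le\rho$ and (B.6). On $[-j-1,-j]$, (B.7) gives $\int p^{1/2}\le Ce^{-cj^2}$, which outweighs the growth in (B.6).

By Bayes' rule, the $\mathbb Q$-law of $(Z_0,v)$ is the standard Gaussian law of $Z_0$ times the kernel $\nu$. Take $\bar w=\mathbb E_{\mathbb Q}[w\mid v,Z_0]$. The claims follow from (B.8), Jensen's inequality and Step 3. ∎

#### B.2.2. The two-point function

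The quantity $\Lambda(t)=\mathbb E\,L_{v,x}(Z_0)L_{v',x'}(Z_0)$ depends on $v,v'$ only through $t=\langle v,v'\rangle$. For bounded or nonnegative $h$,

$$\mathbb E\iint h(t)\,d\nu\,d\nu=\iint\mathbb E_\sigma[h\Lambda]\,\omega(x)\omega(x')\,dx\,dx'. \tag{B.9}$$

**Lemma B.4** (Two-point bounds). *Uniformly in $|x|,|x'|\le\delta k$ and $|t|<1$,*

$$\Lambda(t)\le C(1-t^2)^{-0.495k},\qquad|\log\Lambda(t)-\vartheta t^4|\le Ckt^6,$$

*where $\vartheta$ does not depend on $t$ and $|\vartheta|\le Ck$.*

*Proof.* The tensors $Y_b=(Z_0+Z_b)/\sqrt2$, $b=1,2$, have correlation $1/2$ and are independent given $Z_0$. Put $u=u(x)$ and $u'=u(x')$. Then $\Lambda$ is the joint density of $(J_vY_1,J_{v'}Y_2)$ at $((u,0),(u',0))$, divided by the product of the marginal densities.

Write $y=t^2$ and $v'=tv+\sqrt{1-y}\,w$, with $w$ a unit vector orthogonal to $v$. Use the tangent vectors $w$ at $v$ and $\sqrt{1-y}\,v-tw$ at $v'$, together with $k-2$ common directions orthogonal to both points. Each common direction contributes an independent pair of coordinates with correlation $t^3/2$. The remaining two coordinates at each point have cross-covariance $\Gamma/2$, where

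$$\Gamma=\begin{pmatrix}y^2&2t^3\sqrt{1-y}\\2t^3\sqrt{1-y}&3y-4y^2\end{pmatrix},\qquad\operatorname{tr}\Gamma=3y(1-y),\qquad\det\Gamma=-y^3.$$

Their normalized sum and difference are independent, with covariances $I\pm\Gamma/2$. Put $D_\pm=\det(I\pm\Gamma/2)=1\pm\frac32y(1-y)-\frac14y^3$, which is at least $3/8$. Then

$$\log\Lambda=-\frac{k-2}2\log\Big(1-\frac{y^3}4\Big)-\frac12\log(D_+D_-)+\frac{(u+u')^2}4A_+-\frac{(u-u')^2}4A_-, \tag{B.10}$$

where

$$A_+=\frac{y^2(2-y)}{4D_+},\qquad A_-=\frac{y^2(2+y)}{4D_-}.$$

Each function of $y$ in (B.10) is smooth on $[0,1]$ and is $O(y^2)$ at zero. Since $u^2,u'^2\le3.3k$, the second claim follows.

For the first, put $\mathsf l=-\log(1-y)$ and $\zeta=y/(2-y)\in[0,1)$. Then

$$A_+=\frac{2\zeta^2}{1+6\zeta+3\zeta^2-4\zeta^3},\qquad\mathsf l=2\operatorname{artanh}\zeta\ge\tfrac23\zeta(3+\zeta^2).$$

We have $A_+\le\mathsf l/8$, because

$$(3+\zeta^2)(1+6\zeta+3\zeta^2-4\zeta^3)-24\zeta=(1-\zeta)(3-3\zeta+7\zeta^2+\zeta^3+4\zeta^4)\ge0.$$

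By convexity, $-\log(1-y^3/4)\le y^3\log(4/3)$. This is at most $0.16\,\mathsf l$, since $\mathsf l\ge\frac{11}6y^3$. Dropping the last term of (B.10) gives

$$\log\Lambda\le C+k\,\mathsf l\,(0.08+3.3/8)\le C+0.495\,k\,\mathsf l.\qquad∎$$

Combining the first bound with the density of $t$ gives, for each fixed $m\ge0$,

$$\mathbb E_\sigma\Big[\frac{|t|^m\max(1,\Lambda)}{(1-|t|)^2}\Big]\le C\sqrt k\int_{-1}^1|t|^m(1-t^2)^{k/200-7/2}dt\le C_mk^{-m/2}. \tag{B.11}$$

#### B.2.3. The first four cumulants

Let $\tilde\mu$ be the conditional law of $q_1$ given $(Z_0,q_0)$. Any sign rule gives $\tilde\mu\le2\mu$. By Lemma B.3,

$$\tilde\mu=\tilde w\nu+\tilde\mu^{\rm rem},\qquad\int\tilde w^2d\nu=O_p(1), \tag{B.12}$$

where $0\le\tilde w\le2\bar w$ and $\tilde\mu^{\rm rem}$ is a measure of mass $O_p(e^{-ck})$.

**Lemma B.5** (Low-degree harmonics). *In $L^2(\sigma)$,*

$$\|\tilde\mu_1\|^2=O_p(1),\qquad\|\tilde\mu_2\|^2+\|\tilde\mu_3\|^2=O_p(k^{1/2}),\qquad\|\tilde\mu_4\|^2=O_p(k).$$

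*Proof.* Lemma B.4 implies

$$|\Lambda-1|\le Ckt^4\max(1,\Lambda),\qquad|\Lambda-1-\vartheta t^4|\le C(kt^6+k^2t^8)\max(1,\Lambda).$$

The polynomials $P_2,P_4$ are orthogonal to constants, and $P_6,P_8$ are also orthogonal to $t^4$. By (F5), (B.9) and (B.11),

$$\mathbb E\|\nu_i\|^2\le Ck^{i/2-1}\quad(i=2,4),\qquad\mathbb E\|\nu_i\|^2\le Ck^{i/2-2}\quad(i=6,8).$$

Also $\mathbb E\|\nu_0\|^2\le C$, and the odd projections vanish. For $j=1,2,3,4$, the quantity $(\sum_{i\le2j}\|\nu_i\|^2)^{1/2}$ is therefore $O_p(1)$, $O_p(k^{1/2})$, $O_p(k^{1/2})$ and $O_p(k)$, respectively.

Take $\psi\in\mathcal H_j$ with $\|\psi\|=1$. Apply (F4) to its homogeneous extension and integrate out the radius. With Jensen's inequality for the radial moments, this gives $\|\psi^2\|\le3^j$. As $\psi^2$ has degree $2j$,

$$\Big(\int\psi\,\tilde w\,d\nu\Big)^2\le\int\tilde w^2d\nu\int\psi^2d\nu\le3^j\Big(\int\tilde w^2d\nu\Big)\Big(\sum_{i\le2j}\|\nu_i\|^2\Big)^{1/2}.$$

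The remainder in (B.12) is negligible because $\sup|\psi|\le\sqrt{d_j}$. Taking the supremum over $\psi$ proves the lemma. ∎

The monic orthogonal polynomials of degrees one to four in $X=\sqrt k\,t$ under $\mathbb E_\sigma$ are

$$X,\qquad X^2-1,\qquad X^3-\frac{3k}{k+2}X,\qquad X^4-\frac{6k}{k+4}X^2+\frac{3k^2}{(k+2)(k+4)}.$$

Their norms are bounded in $k$. Let $\beta_1,\dots,\beta_4$ be their expectations under $G_k$. By (F5), $\beta_j$ is a bounded multiple of $\tilde\mu_j(e)/\sqrt{d_j}$. Since $e$ is uniform and independent of $\tilde\mu$, Lemma B.5 gives

$$\beta_1=O_p(k^{-1/2}),\qquad\beta_2=O_p(k^{-3/4}),\qquad\beta_3=O_p(k^{-5/4}),\qquad\beta_4=O_p(k^{-3/2}).$$

The cumulant estimates now follow from $\kappa_1=\beta_1$, $\kappa_2=1+\beta_2-\beta_1^2$, and

$$\kappa_3=\beta_3-\frac{6\beta_1}{k+2}-3\beta_1\beta_2+2\beta_1^3,$$

$$\kappa_4=-\frac6{k+2}+\beta_4-\frac{24\beta_2}{k+4}-3\beta_2^2-4\beta_1\kappa_3+2\beta_1^4.$$

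#### B.2.4. Expansion of the density

Let $\mathsf m$ be a probability measure on the sphere. Let $g=|g|e$ be a standard Gaussian vector in $\mathbb R^k$, independent of $\mathsf m$. Put

$$c_j=(j!)^{-1/2}\int He_j(\langle g,v\rangle)\,\mathsf m(dv).$$

The covariance formula for Hermite polynomials gives

$$\mathbb E_g\,c_j^2=\iint t^j\,d\mathsf m\,d\mathsf m. \tag{B.13}$$

If $\sum_jc_j^2<\infty$, then $\langle g,v\rangle$, for $v\sim\mathsf m$ and given $g$, has density $F\varphi$ with $F=\sum_jc_jHe_j/\sqrt{j!}$. This holds because the two have the same Laplace transform. Let $\kappa_3',\kappa_4'$ be its third and fourth cumulants. Let $F_0\varphi$ be the normal density with the same mean and variance, and put $\epsilon=|c_1|+|c_2|$.

**Lemma B.6** (Normal approximation). *If $\sum_jc_j^2<\infty$ and $\epsilon$ is below an absolute constant, then, with norms in $L^2(\varphi)$:*

**(i)** $\|F-F_0\|\le(\sum_{j\ge3}c_j^2)^{1/2}+C\epsilon^2$;

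**(ii)** $\big\|F-F_0-\frac{\kappa_3'}6He_3-\frac{\kappa_4'+4c_1\kappa_3'}{24}He_4\big\|\le(\sum_{j\ge5}c_j^2)^{1/2}+C\epsilon^3$;

**(iii)** $\int_{\{F_0<1/2\}}(\sqrt F-\sqrt{F_0})^2\varphi\le Ce^{-c/\epsilon}\|F-F_0\|$.

*Proof.* For a random variable $X$, the coefficient of $He_j$ in its density ratio is the coefficient of $z^j$ in $\mathbb Ee^{zX-z^2/2}$. Expanding in cumulants shows that $F$ and $F_0$ agree through degree two. It also shows that their difference in degrees three and four is the polynomial subtracted in (ii).

The map from mean and variance to $F_0\in L^2(\varphi)$ is smooth near $(0,1)$. Its Taylor polynomials of orders one and two have degrees at most two and four in $x$. The components of $F_0$ above these degrees thus have norms $O(\epsilon^2)$ and $O(\epsilon^3)$. This proves (i) and (ii).

Since $|\log F_0(x)|\le C\epsilon(1+x^2)$, the set $\{F_0<1/2\}$ has normal probability at most $Ce^{-c/\epsilon}$. Part (iii) follows from $(\sqrt F-\sqrt{F_0})^2\le|F-F_0|$ and the Cauchy–Schwarz inequality. ∎

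Take $\mathsf m=\tilde w\nu/\int\tilde w\,d\nu$, which is defined with probability tending to one. Its total variation distance from $\tilde\mu$ is $O_p(e^{-ck})$. As $|X|\le\sqrt k$, the cumulant estimates above also hold under $\mathsf m$.

We have $\langle g,v\rangle=(|g|/\sqrt k)X$ and $|g|^2/k=1+O_p(k^{-1/2})$. Hence

$$\epsilon=O_p(k^{-1/2}),\qquad k\kappa_3'\xrightarrow p0,\qquad k\kappa_4'\xrightarrow p-6.$$

By (B.13), the Cauchy–Schwarz inequality, (B.9), (B.11) and (B.12),

$$\mathbb E_g\sum_{j\ge5}c_j^2\le\iint\frac{|t|^5}{1-|t|}\,d\mathsf m\,d\mathsf m\le\frac{\int\tilde w^2d\nu}{(\int\tilde w\,d\nu)^2}\Big(\iint\frac{t^{10}}{(1-|t|)^2}\,d\nu\,d\nu\Big)^{1/2}=O_p(k^{-5/2}).$$

Lemma B.6(ii) now yields

$$\big\|k(F-F_0)+\tfrac14He_4\big\|_{L^2(\varphi)}\xrightarrow p0. \tag{B.14}$$

In particular, $F\to1$ in $L^2(\varphi)$, in probability. This proves the weak convergence of $G_k$ and completes the proof of Proposition 3.1. ∎

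### B.3. Proof of Proposition 3.2

Since $M=O(k^2)$, the error in Proposition 2.1(ii) tends to zero. So does the error from drawing $M$ points from $\mathsf m$ in place of $\tilde\mu$. By invariance, we may apply $\mathcal D_k$ to i.i.d. draws from the random density $p_k$ obtained by standardizing $F\varphi$ to mean zero and variance one. By the subsequence criterion and bounded convergence, it suffices to treat a deterministic sequence for which (B.14) holds and $k^{1/4}\epsilon\to0$.

On $\{F_0\ge1/2\}$, write

$$k(\sqrt F-\sqrt{F_0})=\frac{k(F-F_0)}{\sqrt F+\sqrt{F_0}}.$$

The reciprocal of the denominator is bounded there and tends to $1/2$ in measure. The complementary set is negligible by Lemma B.6(iii). Hence $k(\sqrt F-\sqrt{F_0})\to-He_4/8$ in $L^2(\varphi)$.

Standardization acts on square roots of densities by a translation and a dilation. These are unitary on $L^2(dx)$ and converge strongly to the identity. Therefore

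$$\sqrt M(\sqrt{p_k}-\sqrt\varphi)\to\tfrac12h\sqrt\varphi\quad\text{in }L^2(dx),\qquad h=-\frac{\sqrt\lambda}4He_4,\qquad\int h^2\varphi=\frac{3\lambda}2.$$

If $\lambda=0$, the Hellinger distance between the two $M$-fold products tends to zero. The limiting power is then $\alpha$, and all claims follow. If $\lambda>0$, (F6) shows that the log likelihood ratio is asymptotically $\mathcal N(-3\lambda/4,3\lambda/2)$ under normality. The Neyman–Pearson lemma and Le Cam's third lemma give (3.1).

Let $\hat g_1$ and $\hat g_2$ be the sample skewness and excess kurtosis. Under normality,

$$\sqrt{M/6}\,\hat g_1=(6M)^{-1/2}\sum_bHe_3(X_b)+o_p(1),\qquad\sqrt{M/24}\,\hat g_2=(24M)^{-1/2}\sum_bHe_4(X_b)+o_p(1).$$

By Le Cam's third lemma, under $p_k$ this pair converges to a normal vector with identity covariance and mean $(0,-\sqrt{3\lambda/2})$. This proves (ii) and the claim for JB. Contiguity extends the latter to statistics that differ from JB by $o_p(1)$ under normality. ∎

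### B.4. Proof of Proposition 3.3

For any $s$, the direction $q(Y)$ rotates with $Y$ and is unchanged by positive rescaling of $Y$. Put $Y_b=(Z_0+Z_b)/\sqrt2$, $t=\langle q_1,q_2\rangle$ and $\varrho=\mathbb Et^2$.

#### B.4.1. The mean squared overlap

We show that $\varrho\le k^{-1/3}$ for large $k$. The argument bounds an eigenvalue through its multiplicity, as in Sarnak and Xue (1991) and Gowers (2008).

Let $\Psi(z)=q(z)q(z)'$. For standard Gaussian $Z$, define $U_a\Psi(z)=\mathbb E\Psi(az+\sqrt{1-a^2}Z)$. The matrix $A=U_{1/2}\Psi(Y_1)$ is positive semidefinite, so

$$\varrho=\mathbb E\,q(Y_1)'Aq(Y_1)\le(\mathbb E\operatorname{tr}A^3)^{1/3}.$$

Consider the $\mathbb R^k$-valued functions on $\mathcal V$ that are square integrable for the standard Gaussian law. On this space, let $K$ be the self-adjoint operator with matrix kernel

$$K(z,z')=U_{1/\sqrt2}\Psi\big((z+z')/\sqrt2\big).$$

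Its squared Hilbert–Schmidt norm is $\varrho$. Both $\operatorname{tr}K^3$ and $\mathbb E\operatorname{tr}A^3$ equal $\mathbb E\operatorname{tr}\Psi(V_1)\Psi(V_2)\Psi(V_3)$, where the $V_i$ are standard Gaussian tensors with pairwise correlation $1/4$. Hence

$$\varrho^3\le\operatorname{tr}K^3\le\varrho\,\|K\|_{\rm op}. \tag{B.15}$$

An orthogonal matrix $O$ acts on this space by $(O\psi)(z)=O\psi(O^{-1}z)$, and the action commutes with $K$ and $U_a$. For $J\subseteq\{1,\dots,k\}$, let $\mathcal E_J$ be the subspace on which each diagonal sign matrix acts by the product of its entries indexed by $J$. These subspaces form an orthogonal decomposition.

The matrix $-I$ fixes every 4-tensor, so it acts on functions as $-1$. Only sets $J$ of odd size therefore occur. Coordinate permutations make the restrictions of $K$ to sets of equal size unitarily equivalent. If $|J|<k$, there are at least $k$ such sets, so the norm of $K$ on $\mathcal E_J$ is at most $(\varrho/k)^{1/2}$.

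If $|J|=k$, each component of $\psi\in\mathcal E_J$ is odd under $k-1$ coordinate reflections. A product Hermite polynomial of degree $D$ in the tensor coordinates involves at most $4D$ indices. Thus $\psi$ contains only degrees $D\ge(k-1)/4$. We can write $K=U_{1/\sqrt2}K_0U_{1/\sqrt2}$, where $K_0$ has kernel $\Psi((z+z')/\sqrt2)$ and norm at most one. The norm of $K$ on this subspace is therefore at most $2^{-(k-1)/4}$.

By (B.15), $\varrho^2\le\max\{(\varrho/k)^{1/2},2^{-(k-1)/4}\}$, which proves the claim.

#### B.4.2. Overlaps near one

We use hypercontractivity as in Bogdanov and Mossel (2011). Let $d=\min(|q_1-q_2|,|q_1+q_2|)$, so that $1-|t|=d^2/2$. Let $V(a)$ be the $\sigma$-measure of a ball of radius $a$ in this distance. For $a\le1$, it lies between $(ca)^{k-1}$ and $(Ca)^{k-1}$.

If $d\le a$, every point within distance $a$ of $q_1$ is within $2a$ of both $q_1$ and $q_2$. Integrate over that point and apply (F4). For $a\le1/2$ and some constant $C_1\ge1$, this gives

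$$\mathbb P(d\le a)\le\frac{V(2a)^{4/3}}{V(a)}\le(C_1a)^{(k-1)/3}.$$

Splitting the expectation at $d=1/(2C_1)$, we obtain

$$\mathbb E\frac{|t|^3}{1-|t|}\le C\varrho+C2^{-k/3}=O(k^{-1/3}). \tag{B.16}$$

#### B.4.3. Completion of the proof

Apply (B.13) and Lemma B.6 with $\mathsf m$ equal to the conditional law of $q_1$ given $(Z_0,q_0)$. We have $\mathbb Ec_1^2\le\varrho^{1/2}$ and $\mathbb Ec_2^2=\varrho$, so $\epsilon^2=O_p(k^{-1/6})$. By (B.16), $\sum_{j\ge3}c_j^2=O_p(k^{-1/3})$. Parts (i) and (iii) of Lemma B.6 give

$$\int(\sqrt F-\sqrt{F_0})^2\varphi\le2\|F-F_0\|^2+Ce^{-c/\epsilon}\|F-F_0\|=O_p(k^{-1/3}).$$

If $M=o(k^{1/3})$, the total variation distance between the $M$-fold products of $F\varphi$ and $F_0\varphi$ therefore tends to zero in probability. Under the second product, $\mathcal D_k$ rejects with probability exactly $\alpha(\mathcal D_k)$. Bounded convergence and Proposition 2.1(ii) complete the proof. ∎
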